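# Minimum Distance Between the Faces of Two Convex Polyhedra: A Short Proof of the Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llanas, Fernández de Sevilla and Feliu proved that a local minimum of the distance between the faces of two convex polyhedra is global whenever the two faces are reciprocally visible. We give a short, self-contained proof, valid in every dimension. It rests on one observation: a ball that misses the boundary of a polyhedron lies entirely inside it or entirely outside it. The same observation gives a necessary and sufficient condition for two disjoint faces of full-dimensional polyhedra to realize the distance between the polyhedra.

**Key words:** Convex polyhedra, Distance between faces, Local and global minima, Visibility

## 1. Introduction

Collision detection often requires the distance between two convex polyhedra $\mathcal P$ and $\mathcal Q$. One way of finding it is to move through pairs of faces, replacing one face at a time by a neighbour that reduces the distance. Such a descent needs a test which certifies that the final pair is the best one.

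The main theorem of Llanas et al. (2003, Theorem 1) provides this test: it suffices that the final faces be reciprocally visible. Our purpose is to simplify the proof of that theorem. The related arguments fall into two groups.

### 1.1. ARGUMENTS BASED ON THE VISIBLE BOUNDARY

The original proof starts from a hypothetical better pair of faces. Two lemmas produce a small improving displacement inside one of the polyhedra. A third carries the displaced point back to the boundary by central projection towards an exterior point.

This last step requires several properties of the projection, notably its continuity, which are imported from Llanas et al. (2000). Continuity is not a formality here. For a general closed convex set the visible points, which are the fixed points of the projection, need not even form a closed set (Deutsch et al., 2012).

We know of no other proof of the theorem itself. The closest statement is in Stromberg (2023, Claim 1.1) and concerns one point and one polyhedron. It is essentially Lemma 1 below, and it is argued there by following a visible path to the nearest point.

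### 1.2. ARGUMENTS BASED ON PROJECTIONS

Two points of two closed convex sets form a nearest pair if each is the projection of the other (Cheney and Goldstein, 1959). The Voronoi region tests of Lin and Canny (1991) and Mirtich (1997) rest on this fact. It does not by itself give the theorem, whose difficulty lies in passing from information about neighbouring faces to information about the solid polyhedra.

We make that passage with a single small ball, so that no map onto the boundary and no path along it has to be constructed. Touching balls are a familiar device in convexity, and our contribution is their use at this step. The two short computations that follow it are classical, and play the roles of Lemmas 3 and 2 of Llanas et al. (2003). We write them out, so that no proof below depends on a cited result.

Section 2 contains the whole proof. Section 3 determines how far the visibility hypothesis can be relaxed, and Section 4 concludes.

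## 2. A short proof of the sufficient condition

A plane example shows what has to be excluded. Let $\mathcal P=[-3,3]\times[0,1]$, and let $\mathcal Q$ be the triangle with vertices $(0,2)$, $(1,3)$, $(-1,3)$. Let $A$ be the bottom side of $\mathcal P$, and $B$ the side of $\mathcal Q$ from $(0,2)$ to $(1,3)$. Their distance is $2$, and replacing either by an adjacent side does not reduce it. Yet the top side of $\mathcal P$ is at distance $1$ from $B$. The trouble is that $A$ faces away from $B$.

We work in $R^n$, with Euclidean norm $|\cdot|$ and distance $d$. The original statement is the case $n=3$. The polyhedra need not be bounded, and *face* means a closed face of dimension $n-1$.

The boundary $\partial\mathcal P$ is the union of the finite set $F(\mathcal P)$ of faces. Each face $A$ has an outer unit normal $\mathbf n_A$, so that for $\mathbf a\in A$

$$(\mathbf x-\mathbf a)\cdot\mathbf n_A\leqslant 0\quad\text{for all }\mathbf x\in\mathcal P, \tag{1}$$

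with strict inequality if $\mathbf x$ is interior to $\mathcal P$. We write $N(A)$ for the set of the other faces of $\mathcal P$ that meet $A$. The following notions are those of Llanas et al. (2003).

- The face $A$ is *visible from* a point $\mathbf b$ if $(\mathbf b-\mathbf a)\cdot\mathbf n_A\geqslant0$ for $\mathbf a\in A$.
- Faces $A\in F(\mathcal P)$ and $B\in F(\mathcal Q)$ are *reciprocally visible* if there are $\mathbf a\in A$ and $\mathbf b\in B$, with $|\mathbf b-\mathbf a|=d(A,B)$, such that $A$ is visible from $\mathbf b$ and $B$ is visible from $\mathbf a$.

LEMMA 1. *Let $\mathcal P$ be a convex polyhedron, let $\mathbf a\in A\in F(\mathcal P)$, and let $A$ be visible from $\mathbf b\neq\mathbf a$. Suppose that no face containing $\mathbf a$ has a point nearer to $\mathbf b$ than $\mathbf a$ is. Then*

$$(\mathbf b-\mathbf a)\cdot(\mathbf x-\mathbf a)\leqslant0\quad\text{for all }\mathbf x\in\mathcal P.$$

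*Proof.* Take $\mathbf a$ as the origin. For $0<\epsilon\leqslant1$, consider the open ball with centre $\epsilon\mathbf b$ and radius $\epsilon|\mathbf b|$,

$$U=\{\mathbf z:\ |\mathbf z|^2<2\epsilon\,\mathbf b\cdot\mathbf z\}.$$

The faces not containing the origin are closed and finite in number, so we can fix $\epsilon$ small enough that $U$ misses them. By hypothesis $U$ also misses the faces containing the origin, since its points satisfy $|\mathbf z-\mathbf b|<\epsilon|\mathbf b|+(1-\epsilon)|\mathbf b|=|\mathbf b|$.

Thus $U$ misses $\partial\mathcal P$. Being connected, it lies either in the interior of $\mathcal P$ or outside $\mathcal P$. Visibility gives $\epsilon\mathbf b\cdot\mathbf n_A\geqslant0$, so its centre is not interior to $\mathcal P$. Hence $U$ lies outside.

Now let $\mathbf x\in\mathcal P$ and $0<t\leqslant1$. By convexity $t\mathbf x\in\mathcal P$, so $t\mathbf x\notin U$, that is, $2\epsilon\,\mathbf b\cdot\mathbf x\leqslant t|\mathbf x|^2$. Letting $t\to0$ gives $\mathbf b\cdot\mathbf x\leqslant0$. □

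Applying the lemma once to each polyhedron gives the **sufficient condition** of Llanas et al. (2003).

THEOREM 1. *Let $A$ and $B$ be reciprocally visible faces of the convex polyhedra $\mathcal P$ and $\mathcal Q$, respectively. Suppose that*

1. *$d(\tilde A,B)\geqslant d(A,B)$ for every $\tilde A\in N(A)$;*
2. *$d(A,\tilde B)\geqslant d(A,B)$ for every $\tilde B\in N(B)$.*

*Then $d(A,B)=d(\mathcal P,\mathcal Q)$. In particular, $d(A,B)\leqslant d(A',B')$ for all $A'\in F(\mathcal P)$ and $B'\in F(\mathcal Q)$.*

*Proof.* Take $\mathbf a$ and $\mathbf b$ as in the definition of reciprocal visibility, and put $\mathbf u=\mathbf b-\mathbf a$. We may assume $\mathbf u\neq\mathbf 0$, since otherwise both distances vanish.

A face of $\mathcal P$ containing $\mathbf a$ is $A$ or belongs to $N(A)$. By hypothesis 1, all its points are at distance at least $d(A,B)=|\mathbf u|$ from $\mathbf b$. So Lemma 1 applies to $\mathcal P$. By hypothesis 2 it also applies to $\mathcal Q$, with $\mathbf a$ and $\mathbf b$ exchanged. For all $\mathbf x\in\mathcal P$ and $\mathbf y\in\mathcal Q$ we obtain $\mathbf u\cdot\mathbf x\leqslant\mathbf u\cdot\mathbf a$ and $\mathbf u\cdot\mathbf y\geqslant\mathbf u\cdot\mathbf b$, whence

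$$|\mathbf u|\,|\mathbf y-\mathbf x|\geqslant\mathbf u\cdot(\mathbf y-\mathbf x)\geqslant\mathbf u\cdot(\mathbf b-\mathbf a)=|\mathbf u|^2 .$$

Thus $|\mathbf y-\mathbf x|\geqslant|\mathbf u|=d(A,B)$, with equality at $\mathbf x=\mathbf a$, $\mathbf y=\mathbf b$. □

## 3. A necessary and sufficient stopping test

The proof of Theorem 1 is complete, and this section records a by-product. Visibility served only to keep the ball $U$ from lying inside the polyhedron. For that purpose it is enough to exclude a single direction.

THEOREM 2. *Let $\mathcal P$ and $\mathcal Q$ be convex polyhedra with nonempty interiors. Let $\mathbf a\in A\in F(\mathcal P)$ and $\mathbf b\in B\in F(\mathcal Q)$ satisfy $|\mathbf b-\mathbf a|=d(A,B)>0$, and put $\mathbf e=(\mathbf b-\mathbf a)/|\mathbf b-\mathbf a|$. Then $d(A,B)=d(\mathcal P,\mathcal Q)$ if and only if hypotheses 1 and 2 of Theorem 1 hold and*

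$$\mathbf e\neq-\mathbf n_A,\qquad \mathbf e\neq\mathbf n_B. \tag{2}$$

*Proof.* Take $\mathbf a$ as the origin. The ball $U$ in the proof of Lemma 1 has radius $r=\epsilon|\mathbf b|$ and centre $r\mathbf e$.

Suppose that hypotheses 1 and 2 and condition (2) hold. If $U$ were contained in the closed set $\mathcal P$, its boundary point $r(\mathbf e+\mathbf n_A)$ would belong to $\mathcal P$. Then (1) would give $\mathbf e\cdot\mathbf n_A\leqslant-1$, that is, $\mathbf e=-\mathbf n_A$. So Lemma 1 remains true with visibility replaced by $\mathbf e\neq-\mathbf n_A$. For $\mathcal Q$ the corresponding condition is $-\mathbf e\neq-\mathbf n_B$. The proof of Theorem 1 now applies to $\mathbf a$ and $\mathbf b$.

Conversely, suppose that $d(A,B)=d(\mathcal P,\mathcal Q)$. Hypotheses 1 and 2 hold because faces are subsets of their polyhedra. No point of $\mathcal P$ is nearer to $\mathbf b$ than $\mathbf a$ is, so $U$ misses $\mathcal P$. The last paragraph of the proof of Lemma 1 then gives $\mathbf e\cdot\mathbf x\leqslant0$ on $\mathcal P$. An interior point $\mathbf x$ satisfies $-\mathbf n_A\cdot\mathbf x>0$, so $\mathbf e\neq-\mathbf n_A$. By symmetry, $\mathbf e\neq\mathbf n_B$. □

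In the example of Section 2 we have $\mathbf e=(0,1)=-\mathbf n_A$, so (2) rejects the false minimum.

Now keep $\mathcal Q$ and $B$, but let $\mathcal P$ be the triangle with vertices $(0,0)$, $(-1,0)$, $(-1,-1)$, and let $A$ join $(0,0)$ to $(-1,-1)$. The only nearest pair is $\mathbf a=(0,0)$, $\mathbf b=(0,2)$, and $d(A,B)=2=d(\mathcal P,\mathcal Q)$. Since $\mathbf n_A=(1,-1)/\sqrt2$, the face $A$ is not visible from $\mathbf b$. Theorem 2 therefore certifies a pair to which Theorem 1 does not apply.

## 4. Conclusion

The sufficient condition follows from the connectedness of a ball and two lines of inner product computation.

- The central projection onto the boundary, and the proof of its continuity, are no longer needed.
- The argument holds in every dimension and does not assume that the polyhedra are bounded or disjoint.
- For disjoint faces of full-dimensional polyhedra, replacing reciprocal visibility by (2) makes the test for $d(A,B)=d(\mathcal P,\mathcal Q)$ necessary as well as sufficient.
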